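# Optimizing Rank Dependent Criteria in Stable Marriage Problems: Conditional Approximation Thresholds and a Complexity Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which anonymous fairness criteria can be optimized over stable marriages. A fixed, efficiently computable criterion is applied to the $K$ least satisfied agents, where $K$ is part of the input. We cover all rank dependent criteria with a left-continuous distortion function, and all monotone homogeneous criteria meeting two mild regularity conditions. To each of them we attach a number $\alpha\in[1,\infty]$. When $\alpha$ is finite, one polynomial time algorithm achieves ratio $\alpha+\varepsilon$. Under the Small Set Expansion Hypothesis (SSEH), every ratio below $\alpha$ is NP-hard to achieve. Assuming SSEH and the Exponential Time Hypothesis, we then determine which rank dependent criteria admit an exact polynomial algorithm, an approximation scheme, or a constant ratio. This classification also holds when all agents are counted. Finally, we prove unconditionally that the classical Gini criterion on ranks is strongly NP-hard.

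## 1 Introduction

A two-sided market always has a stable marriage (Gale and Shapley, 1962). It may have exponentially many, and they can treat the agents very differently. The usual way to choose among them is to aggregate the agents' dissatisfactions into a score and to minimize it. Scores have mostly been studied one at a time. The sum (Irving et al., 1987), the maximum (Gusfield, 1987) and the gap between the extremes (Sheng and Yokoi, 2026) are tractable, whereas the sex-equal score is NP-hard (Kato, 1993). Faenza et al. (2025) characterize the objectives that can be represented by a minimum cut.

Gilbert and Spanjaard (2018) brought *rank dependent* scoring rules (Yaari, 1987; Goldsmith et al., 2014) to this setting. Such a rule sorts the dissatisfactions from largest to smallest and takes a weighted sum. They considered nonincreasing weights, which define the Generalized Gini Indices (GGI). They proved NP-hardness for some exponentially large weights, and obtained a 2-approximation by rounding a fractional set of rotations at $1/2$. For a GGI, an approximation scheme now follows from general results on ordered norms (Chakrabarty and Swamy, 2019; Chen et al., 2025, Theorem C.5). These results do not cover other weights, and they do not say whether 2 is the right ratio for other symmetric norms.

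We are interested here in the best ratio achievable for each criterion. The following example shows what governs it.

**Example 1.** Score a marriage by the expected dissatisfaction of the happier of two agents drawn independently at random. Suppose that a market has two stable marriages. In the first, 20% of the agents, all women, have dissatisfaction 25. In the second, 1% of the agents, all men, have dissatisfaction $10^4$. All other dissatisfactions are negligible, so both scores are 1.

Now take many copies of the market, and use each marriage in half of them. The score of the whole population drops to
$$25\cdot0.105^2+9975\cdot0.005^2=0.525.$$

We will link the copies so that it is hard to decide whether such a compromise is stable. Conversely, we will show that failing to find these compromises is the only loss that an algorithm has to accept. The largest gain from a compromise is what we call the *pooling ratio* $\alpha(F)$ of a criterion $F$.

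Our main result (Theorems 1 and 2) is that $\alpha(F)$ is the approximation threshold of every admissible criterion, assuming SSEH and P ≠ NP. Admissible criteria are defined in Section 2. In this result the number $K$ of least satisfied agents that count is part of the input.

The next two consequences hold, under the same assumptions, even when all agents count.

- For the expected $r$-th largest dissatisfaction in a random panel of fixed size, the threshold is exactly $2^{r-1}$.
- The ratio 2 of Gilbert and Spanjaard, which their Remark 1 extends beyond the GGI, is optimal for the class of monotone symmetric norms.

Adding the Exponential Time Hypothesis (ETH), we classify all rank dependent criteria (Corollary 1). In particular, apart from combinations of the maximum with one quantile, *the generalized Gini indices are exactly the rank dependent criteria that have an approximation scheme*.

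Several ingredients come from earlier work. The decomposition of a fractional stable marriage into a monotone sequence of stable marriages is due to Teo and Sethuraman (1998). Guessing a coarse version of the optimal sorted vector is standard in ordered optimization (Aouad and Segev, 2019; Chakrabarty and Swamy, 2019). Our reduction starts from a theorem of Manurangsi (2017), which builds on Bansal and Khot (2009). The idea of turning any integrality gap into a hardness result comes from constraint satisfaction (Raghavendra, 2008; Kumar et al., 2011; Ghoshal and Lee, 2023).

Section 2 defines the problem and the pooling ratio. Section 3 proves the lower bound, and Section 4 gives the matching algorithm. Section 5 evaluates the ratio, and Section 6 deals with exact optimization.

## 2 The $F$-Stable Marriage Problem

There are $n$ men and $n$ women, hence $N=2n$ agents, with complete strict preference lists. A marriage is *stable* if no man and woman both prefer each other to their partners. An increasing function $d:\{1,\dots,n\}\to\mathbb Q_+$ converts ranks into disutilities. We write $d(a,\mathbf x)$ for the disutility of agent $a$ in marriage $\mathbf x$.

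We use the following facts (Irving and Leather, 1986; Irving et al., 1987; Gusfield and Irving, 1989).

- The stable marriages correspond bijectively to the closed subsets of the *rotation poset* $P$, which is computable in polynomial time. The empty set gives the man-optimal marriage $\mathbf x^m$.
- Eliminating a rotation moves each of its agents from one specified partner to another. The new partner is worse for a man and better for a woman. In particular, the woman-optimal marriage is the worst stable marriage for every man.
- Given weights on the pairs, a stable marriage of minimum weight can be found in polynomial time.

A *profile* is a nonincreasing right-continuous function $S:[0,\infty)\to[0,\infty)$ that takes finitely many values and is eventually zero. Given $K\in\{1,\dots,N\}$, the profile of a marriage is
$$S_{\mathbf x}(t)=\frac{|\{a: d(a,\mathbf x)>t\}|}{K}.$$
Thus $\min(S_{\mathbf x},1)$ describes the $K$ least satisfied agents. Adding $\eta\ge0$ to their disutilities turns a profile $S$ into $S^{+\eta}$, which equals 1 on $[0,\eta)$ and $\min(S(t-\eta),1)$ for $t\ge\eta$.

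**Definition 1.** A *criterion* is a nonnegative function $F$ on profiles, with $F(S)=F(\min(S,1))$ and $F(\mathbf 1_{[0,1)})=1$, such that:

- **(C1)** $F(S)\le F(S')$ whenever $S\le S'$;
- **(C2)** $F(S(\cdot/b))=bF(S)$ for $b>0$, and $F(S^{+\eta})\le F(S)+\eta$.

A *distortion* is a nondecreasing left-continuous function $f:[0,1]\to[0,1]$ with $f(0)=0$ and $f(1)=1$. We extend it by $f(s)=1$ for $s>1$. It defines the *rank dependent* criterion
$$F_f(S)=\int_0^\infty f(S(t))\,dt.$$
If $d^\downarrow_1\ge\dots\ge d^\downarrow_N$ are the disutilities in $\mathbf x$, then
$$F_f(S_{\mathbf x})=\sum_{i=1}^K\lambda_i d^\downarrow_i,\qquad \lambda_i=f(i/K)-f((i-1)/K).$$
Concave distortions give the GGIs. The classical Gini weights correspond to $f(s)=2s-s^2$ and $K=N$.

A criterion is *admissible* if it is rank dependent, or if it satisfies:

- **(C3)** for some constant $r$, $F(cS)\le c^rF(S)$ for all profiles $S$ and all $c\ge1$.

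For instance, a normalized supremum of scaled GGIs satisfies (C3) with $r=1$. Monotone symmetric norms are suprema of this form (Chakrabarty and Swamy, 2019). For every admissible criterion,
$$F(cS)\to F(S)\quad\text{as } c\uparrow1. \tag{1}$$

> **$F$-Stable Marriage ($F$-SM)**
> *INSTANCE:* Preference lists, a disutility function $d$, and an integer $K\in\{1,\dots,N\}$.
> *SOLUTION:* A stable marriage $\mathbf x$.
> *MEASURE:* $F(S_{\mathbf x})$ (to minimize).

The criterion is fixed. We assume throughout that $F$, and $f$ when there is one, can be evaluated in polynomial time. Evaluation within a factor $1+\varepsilon$ suffices for the approximation results. For exact optimization we assume that $f$ maps rationals to rationals.

**Definition 2.** A *ladder* consists of rungs $j=1,\dots,L$, with probabilities $p_j>0$ summing to 1, and of finitely many types. Type $i$ has a mass $\mu_i>0$ and a nonnegative sequence of disutilities $\tau_i(1),\dots,\tau_i(L)$, which is either nondecreasing or nonincreasing. Put
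$$S_j(t)=\sum_i\mu_i\mathbf 1[\tau_i(j)>t],\qquad \bar S=\sum_jp_jS_j.$$
The *pooling ratio* $\alpha(F)$ is the least $\alpha\ge1$ such that every ladder satisfies
$$\min_jF(S_j)\le\alpha F(\bar S).$$
It is $\infty$ if there is no such number.

A ladder is *lean* if its total mass is less than 1 and its nonconstant types have total mass less than $1/2$. Example 1 describes a lean ladder with two rungs.

## 3 Complexity of the $F$-SM Problem

**Theorem 1.** *Assume SSEH. Let $F$ be admissible and let $1\le\beta<\alpha(F)$. Then it is NP-hard to approximate $F$-SM within $\beta$, even for $d(i)=i$. If some lean ladder satisfies $\min_jF(S_j)>\beta F(\bar S)$, this remains true for $K=N$.*

SSEH was introduced by Raghavendra and Steurer (2010). We use it only through the following result.

> **(Manurangsi, 2017, Lemma 9.)** Assume SSEH. For every $\delta>0$, given a bipartite graph with $h$ vertices on each side, it is NP-hard to distinguish the case where it contains a complete bipartite subgraph with $(1/2-\delta)h$ vertices on each side from the case where it contains none with $\delta h$ vertices on each side.

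We first convert this into a statement about $L$ labels. For a bipartite graph $(U,V,E)$, call a labeling $z:U\cup V\to\{1,\dots,L\}$ *feasible* if $z_v\le z_u$ for all $(u,v)\in E$.

**Lemma 1.** *Assume SSEH. Fix a probability vector $(p_1,\dots,p_L)$ and $\eta>0$. For bipartite graphs with $|U|=|V|$, it is NP-hard to distinguish the following cases.*

- *YES: some feasible labeling uses each label $j$ on at most a fraction $p_j+\eta$ of each side.*
- *NO: for every feasible labeling there is a $j$ such that $z_u\ge j$ on at least a fraction $1-\eta$ of $U$, and $z_v\le j$ on at least a fraction $1-\eta$ of $V$.*

*Proof.* Choose $k$ and $\delta$ with $2^{-k}+k\delta\le\eta$. Let $(U_0,V_0,E_0)$ be the bipartite complement of Manurangsi's graph. Put $U=U_0^k$ and $V=V_0^k$, and join two tuples when they are adjacent in every coordinate.

In the first case there are sets $A\subseteq U_0$ and $B\subseteq V_0$, of densities in $[1/2-\delta,1/2]$, with no edge between them. Give bit 0 to $A$ and to $V_0\setminus B$, and bit 1 to all other vertices. Along an edge, the bit in $V_0$ is at most the bit in $U_0$.

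Read the bits of a tuple as a binary number $0.b_1\dots b_k$. Label the tuple $j$ if this number lies in $[p_1+\dots+p_{j-1},\,p_1+\dots+p_j)$. This labeling is feasible. On each side, the bit string of a random tuple is within total variation distance $k\delta$ of uniform. Hence label $j$ has frequency at most $p_j+2^{-k}+k\delta$.

In the second case, any subsets of $U_0$ and $V_0$ of density at least $\delta$ are joined by an edge. By induction on $k$, the same holds for subsets of $U$ and $V$ of density at least $k\delta$. Indeed, for such a subset, the first coordinates whose fibre has density at least $(k-1)\delta$ form a set of density at least $\delta$. We choose two adjacent such coordinates and apply the induction hypothesis to their fibres.

Now let $z$ be feasible, and let $j$ be the largest label for which $\{u:z_u<j\}$ has density less than $\eta$. If $j=L$ we are done. Otherwise $\{u:z_u\le j\}$ has density at least $\eta$ and has no edge to $\{v:z_v>j\}$. The latter set therefore has density less than $\eta$. ∎

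The next lemma turns labelings into stable marriages with nearly prescribed ranks. It will be used again in Section 6.

**Lemma 2.** *Let $(U,V,E)$ have $\Delta$ vertices. Consider an even number of agents, each with an integer target $\ell_a(z)\in[0,B]$. Each target is either constant (a fixed agent) or a nonconstant monotone function of the label of one vertex (a moving agent). Suppose that at least $2B$ agents have constant target 0, and that*
$$\#\text{fixed}-\#\text{moving}\ge2B+2L\Delta.$$
*Then one can assign sexes and preference lists in polynomial time so that the stable marriages correspond bijectively to the feasible labelings. In the marriage corresponding to $z$, the partner of agent $a$ has a rank in $[\ell_a(z)+1,\ \ell_a(z)+L+\Delta]$.*

*Proof.* Use $2B$ agents of target 0 to form $B$ *padding couples*, whose members rank each other first. These couples belong to every stable marriage.

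Each vertex receives a group of agents. Suppose that $m$ moving agents depend on it. Those with nondecreasing targets are men, and the others are women. Add $m+2L$ fixed agents so that the group has $m+L$ men $m_i$ and $m+L$ women $w_i$, indexed cyclically. For $1\le j\le L$, say that the pair $(m_i,w_{i+j})$ has *offset* $j$. The fixed agents left over form isolated couples.

The lists are built in four steps.

1. In a group, each man lists his $L$ potential partners by increasing offset, and each woman lists hers by decreasing offset. The members of an isolated couple list each other.
2. For each $(u,v)\in E$ and each $j\in\{2,\dots,L\}$, the man $m_j$ of $v$ and the woman $w_j$ of $u$ insert each other between their partners of offsets $j-1$ and $j$.
3. Each agent of a group inserts padding agents so that the number preceding the partner of offset $j$ equals the target at label $j$. This is possible by monotonicity. A member $a$ of an isolated couple puts $\ell_a$ padding agents first.
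4. All remaining agents are appended in any order.

For a labeling $z$, let $\mathbf x_z$ match the group of each vertex at the offset given by its label, and match all padding and isolated couples. The ranks are as claimed, since Step 2 adds at most $\Delta$ entries to a list.

No pair inside a group blocks $\mathbf x_z$, because men prefer smaller offsets and women prefer larger ones. A pair from Step 2 blocks it exactly when $z_v\ge j>z_u$. No other pair can block. Thus $\mathbf x_z$ is stable if and only if $z$ is feasible.

It remains to exclude other stable marriages. The constant labeling $L$ gives every non-padding woman her best non-padding man, so it gives the woman-optimal marriage. Hence, in any stable marriage, every non-padding man has a partner listed in Step 1 or Step 2. The men of a group in $U$ list only women of their own group in these steps. These groups are therefore matched internally, and then so are the groups in $V$.

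Let $j$ be the largest offset used in a group. If $j=1$, all offsets in the group are equal. Otherwise, suppose that $m_i$ is matched with $w_{i+j}$. He prefers $w_{i+j-1}$, so by stability her partner has offset greater than $j-1$, that is, offset $j$. Going around the cycle, the whole group has offset $j$. ∎

*Proof of Theorem 1.* Fix a ladder with $\min_jF(S_j)>\beta F(\bar S)$. By (1), there are $c\in(0,1)$ and $\eta_0>0$ such that
$$\min_jF(c^3S_j)>\beta\,(F(\bar S)+\eta_0). \tag{2}$$
Choose $\eta>0$ such that $1-\eta\ge c$ and $c(p_j+\eta)\le p_j$ for all $j$. Take a graph from Lemma 1, with $|U|=|V|=h\ge L$.

Fix an integer $M_0\ge4/\eta_0$ and put $M=M_0h$. Let $g$ be an even constant, large enough that $g_i=\lfloor c\mu_ig\rfloor\ge c^2\mu_ig$ for every type $i$. Put $K=gh$.

For each nondecreasing type $i$ and each $u\in U$, create $g_i$ agents with *ideal disutility* $\tau_i(z_u)$ and target $h\lceil M_0\tau_i(z_u)\rceil$. Do the same for each remaining type and each $v\in V$. Finally, add agents with ideal disutility and target 0 until $N\ge K$ and Lemma 2 applies.

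The bound $B$ and the number $\Delta=2h$ are both $O(h)$, with constants independent of $g$. If the ladder is lean and $g$ is large enough, the hypotheses of Lemma 2 therefore hold with $N=K$.

Let $S^z$ be the profile of the ideal disutilities. An agent with ideal disutility $\tau$ gets a rank in $[M\tau,M\tau+4h]$. With $d(i)=i$, conditions (C1) and (C2) give
$$MF(S^z)\le F(S_{\mathbf x_z})\le M\,(F(S^z)+\eta_0).$$

In the YES case, the labeling of Lemma 1 satisfies
$$S^z(t)\le\sum_ic\mu_i\sum_j(p_j+\eta)\mathbf 1[\tau_i(j)>t]\le\bar S(t).$$
The optimum is then at most $M(F(\bar S)+\eta_0)$.

In the NO case, let $z$ be feasible and take $j$ from Lemma 1. By monotonicity, at least a fraction $1-\eta$ of the agents of each type $i$ have ideal disutility at least $\tau_i(j)$. Hence $S^z\ge c^3S_j$, and the optimum is at least $M\min_jF(c^3S_j)$.

By (2), the two cases are separated by a factor greater than $\beta$. ∎

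## 4 A Matching Approximation Algorithm

**Theorem 2.** *Let $F$ be admissible with $\alpha(F)<\infty$. For every fixed $\varepsilon\in(0,1]$, $F$-SM has a polynomial time $(1+4\varepsilon)\alpha(F)$-approximation algorithm.*

The algorithm tries a short list of upper bounds on the optimal profile, which we call *caps*. We may assume that $\varepsilon$ is rational.

**Lemma 3.** *Under the hypotheses of Theorem 2, one can list polynomially many profiles in polynomial time so that, for every stable marriage $\mathbf x$, some listed $\hat S$ satisfies $\hat S\ge S_{\mathbf x}$ and $F(\hat S)\le(1+4\varepsilon)F(S_{\mathbf x})$.*

*Proof.* We first construct a set $C$ of $O(\varepsilon^{-1}\log N)$ numbers, with minimum $s_*$ and maximum at least $N/K$, and a number $\sigma\ge N^{-O(1)}$. They will have two properties for every $\mathbf x$.

- **(a)** Rounding the values of $S_{\mathbf x}$ up to $C$ on $[0,d(n))$ gives a profile $S'$ with $F(S')\le(1+\varepsilon)F(S_{\mathbf x})$.
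- **(b)** $F(S_{\mathbf x})\ge\sigma D$, where $D=\min\{t:S_{\mathbf x}(t)\le s_*\}$.

Suppose that (C3) holds. Let $C$ consist of 0 and a geometric progression starting at $1/K$, with ratio at most $(1+\varepsilon)^{1/r}$. Put $\sigma=K^{-r}$. Both properties follow from (C1)–(C3), since $S_{\mathbf x}\ge K^{-1}\mathbf 1_{[0,D)}$.

Suppose instead that $F=F_f$. Let $s_*$ be the largest multiple of $1/K$ at which $f$ vanishes, and put $\sigma=f(s_*+1/K)$. We use Theorem 3(ii) and (iii) below, whose proofs do not depend on this section. As $\alpha(F)<\infty$, either $f(2s)/f(s)$ is bounded, or the positive values of $f$ are bounded away from zero. In both cases $\sigma\ge N^{-O(1)}$. Let $C$ contain $s_*$ and, for each integer $i\ge0$, the largest multiple of $1/K$ in $[0,N/K]$ at which $f\le\sigma(1+\varepsilon)^i$. Both properties follow from the integral formula for $F_f$.

Now let $R$ be the least integer with $(1+\varepsilon)^{-R}\le\varepsilon\sigma$, and put $t_i=D(1+\varepsilon)^{-i}$. Define
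$$\hat S(t)=\begin{cases}\max C& t<t_R,\\ S'(t_i)& t_i\le t<t_{i-1},\quad 1\le i\le R,\\ s_*& D\le t<d(n),\\ 0& t\ge d(n).\end{cases}$$
Then $\hat S\ge S_{\mathbf x}$, and $\hat S(t)\le S'((t-t_R)/(1+\varepsilon))$ for $t\ge t_R$. By (C1), (C2), (a) and (b),
$$F(\hat S)\le(1+\varepsilon)F(S')+t_R\le\big((1+\varepsilon)^2+\varepsilon\big)F(S_{\mathbf x})\le(1+4\varepsilon)F(S_{\mathbf x}).$$

The cap is determined by $D\in\{0,d(1),\dots,d(n)\}$ and by a monotone sequence of $R$ elements of $C$. We list all such caps. Their number is at most $(n+1)2^{R+|C|}=(N/\varepsilon)^{O(1/\varepsilon)}$. ∎

Eliminating a rotation $\rho$ changes the profile by a function $\omega_\rho$ that depends only on $\rho$. For a cap $\hat S$, consider the linear system
$$\mathcal P(\hat S):\quad\begin{cases}S_{\mathbf x^m}(t)+\sum_{\rho\in P}y(\rho)\,\omega_\rho(t)\le\hat S(t)&\text{for all }t\ge0,\\ y(\rho')\le y(\rho)&\text{for }\rho<\rho',\\ 0\le y(\rho)\le1&\text{for }\rho\in P.\end{cases}$$
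The first constraint needs to be imposed only at 0, at the values of $d$, and at the breakpoints of $\hat S$.

**SWEEP ALGORITHM**

1. For each cap $\hat S$ from Lemma 3, compute a solution $y$ of $\mathcal P(\hat S)$ if there is one.
2. For each such $y$, form the stable marriages given by the closed sets $\{\rho:y(\rho)\ge\theta\}$, for $\theta\in(0,1]$.
3. Return the marriage of smallest $F$-value among those formed.

*Proof of Theorem 2.* Each $y$ yields at most $|P|+1$ distinct sets, so the running time is polynomial.

Let $\mathbf x^*$ be optimal and let $\hat S$ be its cap. The system $\mathcal P(\hat S)$ is feasible, because the closed set of $\mathbf x^*$ satisfies it. Let $y$ be the computed solution, and draw $\theta$ uniformly from $(0,1]$.

The sets of Step 2 are nested, so each agent's disutility is monotone in $\theta$. The corresponding marriages are therefore the rungs of a ladder in which each agent is a type of mass $1/K$. Rotation $\rho$ is included with probability $y(\rho)$, so
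$$\bar S=S_{\mathbf x^m}+\sum_\rho y(\rho)\,\omega_\rho\le\hat S.$$
By Definition 2 and (C1), some rung has value at most $\alpha(F)F(\hat S)$. By Lemma 3, this is at most $(1+4\varepsilon)\alpha(F)F(S_{\mathbf x^*})$. ∎

**Remark 1.** The relaxation of Gilbert and Spanjaard averages each agent's disutility. Ours averages the number of agents above each level of disutility. This is why $F$ need not be convex.

## 5 Evaluating the Pooling Ratio

Call $f$ a *max–quantile* distortion if
$$f(s)=c\,\mathbf 1[s>0]+(1-c)\,\mathbf 1[s>s_1]$$
for some $c\in[0,1]$ and $s_1\in(0,1)$. Its criterion combines the largest disutility with one quantile, such as the median.

**Theorem 3.** *Let $f$ be a distortion. Put $\alpha=\alpha(F_f)$ and $s_0=\max\{s:f(s)=0\}$.*

1. *(i) We have $\alpha=1$ if and only if $f$ is concave or max–quantile.*
2. *(ii) If $s_0=0$, then*
$$\tfrac12\limsup_{s\downarrow0}\frac{f(2s)}{f(s)}\le\alpha\le\sup_{s>0}\frac{f(2s)}{f(s)}.$$
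*Thus $\alpha$ is finite if and only if $f(2s)/f(s)$ is bounded.*
3. *(iii) If $s_0>0$, then $\alpha=1/f(s_0+)$, where $f(s_0+)$ is the right limit and $1/0=\infty$.*
4. *(iv) If $f(s)=g(s^r)$, where $r\ge1$ and $g$ is concave with finite slope at 0, then $\alpha=2^{r-1}$.*

*Lean ladders suffice to witness $\alpha>1$, to witness $\alpha=\infty$, and to approach the value in (iv).*

The upper bounds rest on the following lemma. It is here that the opposed interests of the two sexes are used.

**Lemma 4.** *Every ladder has a rung with $S_j\le2\bar S$. Moreover, for every $r\ge1$ there is a probability vector $\pi$ on its rungs such that*
$$\sum_j\pi_jS_j(t)^r\le2^{r-1}\bar S(t)^r\quad\text{for all }t.$$

*Proof.* Represent the rungs by consecutive subintervals of $[0,1]$ of lengths $p_j$, and fix $t$. The rungs on which type $i$ exceeds $t$ form an initial or final segment $A_i$ of $[0,1]$. The value $S_j(t)$ is given by $\sum_i\mu_i\mathbf 1_{A_i}$, and $\bar S(t)=\sum_i\mu_i|A_i|$.

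Take a rung whose closed interval contains $1/2$. Every $A_i$ that includes this rung has length at least $1/2$. This proves the first claim.

For the second, let $\pi$ have density $r2^{r-1}\min(\theta,1-\theta)^{r-1}$ on $[0,1]$. Then $\pi(A_i)\le2^{r-1}|A_i|^r$. Minkowski's inequality gives
$$\Big\|\sum_i\mu_i\mathbf 1_{A_i}\Big\|_{L^r(\pi)}\le\sum_i\mu_i\,\pi(A_i)^{1/r}\le2^{(r-1)/r}\bar S(t).\qquad∎$$

The lower bounds all come from one family of ladders with two rungs. Take intervals $I=[a,b]$ and $J=[c,e]$ with $0\le a<b\le c<e$, numbers $w,w'>0$, and $p\in(0,1)$. Give rung 2 probability $p$, and use the following types, omitting those of mass zero.

| mass | $a$ | $b-a$ | $c-b$ | $e-c$ |
|---|---|---|---|---|
| rung 1 | $w+w'$ | $w'$ | $w'$ | $w'$ |
| rung 2 | $w+w'$ | $w+w'$ | $w'$ | $0$ |

This ladder is lean if $e<1$ and $|I|+|J|<1/2$. It shows that
$$\alpha\ge\frac{\min\{wf(a)+w'f(e),\ wf(b)+w'f(c)\}}{wf(a+p|I|)+w'f(c+(1-p)|J|)}. \tag{3}$$

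*Proof of Theorem 3.* **(ii)** The upper bound follows from the first claim of Lemma 4.

For the lower bound, take $0<2s<s'$. Apply (3) with $I=[0,2s]$, $J=[2s,2s'-2s]$, $p=1/2$, $w=1/f(2s)$ and $w'=1/f(2s'-2s)$. We get
$$\frac1\alpha\le\frac{f(s)}{f(2s)}+\frac{f(s')}{f(2s'-2s)}.$$
Let $s\downarrow0$ along a sequence attaining the limit superior, using left continuity in the last denominator. Then do the same with $s'$. This proves the lower bound, and the ladders are lean for small $s'$. The ratio $f(2s)/f(s)$ can be unbounded only as $s\downarrow0$, which gives the last assertion.

**(iii)** Given a ladder, put $D=\min\{t:\bar S(t)\le s_0\}$. Then $F_f(\bar S)\ge f(s_0+)D$. Some rung has $S_j(D)\le s_0$, and hence $F_f(S_j)\le D$. This proves the upper bound.

Conversely, fix a small $\delta>0$ and $e\in(s_0,1]$. For small $\delta'>0$, apply (3) with
$$I=[s_0-\delta,\,s_0+\delta'],\quad J=[s_0+\delta',\,e],\quad p=1-\delta'/\delta,\quad w=1/f(s_0+\delta'),\quad w'=1.$$
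The numerator is $f(e)$. Since $a+p|I|\le s_0$, the denominator tends to $f(s_0+)$ as $\delta'\downarrow0$. Taking $e=1$ gives the formula. If $f(s_0+)=0$, taking $e$ close to $s_0$ gives lean ladders of unbounded ratio.

**(iv)** Extend $g$ by the value 1 beyond 1. It remains concave and nondecreasing, with $g(0)=0$. By Jensen's inequality and Lemma 4,
$$\sum_j\pi_jf(S_j(t))\le g\big(2^{r-1}\bar S(t)^r\big)\le2^{r-1}f(\bar S(t)).$$
Integrating gives $\alpha\le2^{r-1}$. Since $f(2s)/f(s)\to2^r$ as $s\downarrow0$, part (ii) gives the reverse inequality.

**(i)** If $f$ is concave, Jensen's inequality gives $\sum_jp_jF_f(S_j)\le F_f(\bar S)$, so $\alpha=1$.

If $f$ is max–quantile, note that every rung vanishes wherever $\bar S$ does. Also, some rung is at most $s_1$ at the first point where $\bar S\le s_1$. That rung has value at most $F_f(\bar S)$.

Suppose now that $f$ is of neither kind. For an interval $I=[a,b]$ with $f(a)<f(b)$, put
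$$\phi_I(p)=\frac{f(a+p|I|)-f(a)}{f(b)-f(a)}.$$
Apply (3) with $w=1/(f(b)-f(a))$ and $w'=1/(f(e)-f(c))$. The numerator minus the denominator is then $1-\phi_I(p)-\phi_J(1-p)$. It therefore suffices to find short disjoint intervals $I,J\subset(0,1)$ with
$$\phi_I(p)+\phi_J(1-p)<1. \tag{4}$$
Their order does not matter, since we can exchange $p$ and $1-p$.

The function $f$ is not concave on $(0,1)$, and concavity is a local property. So there is a point $x_0\in(0,1)$ in no neighbourhood of which $f$ is concave. There is also a point $x_1\in(0,1)\setminus\{x_0\}$ in no neighbourhood of which $f$ is constant, for otherwise $f$ would be max–quantile.

Near $x_0$, choose $I$ and $p$ with $\phi_I(p)<p$, and put $\kappa=1-\phi_I(p)>1-p$. Near $x_1$, choose continuity points $x<x'$ of $f$ with $f(x)<f(x')$. As $h\downarrow0$,
$$\int_x^{x'}\big(f(s+h)-f(s)\big)\,ds=h\,\big(f(x')-f(x)\big)+o(h).$$
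Compare this identity for $h$ and for $(1-p)h$. For every small $h$, some $s\in[x,x']$ must satisfy
$$f(s+(1-p)h)-f(s)<\kappa\,\big(f(s+h)-f(s)\big).$$
The interval $J=[s,s+h]$ satisfies (4). ∎

**Remark 2.** For two rungs, a ratio of 1 means quasi-concavity under mixtures. Decision theory has closely related characterizations of this property for rank dependent functionals; see Wang and Wu (2025). We proved (i) directly because we need lean ladders.

**Example 2.** Draw $m$ agents independently among the $K$ counted ones, and take the expected $r$-th largest of their disutilities. The distortion is $f(s)=\Pr[\mathrm{Bin}(m,s)\ge r]$, whose derivative is proportional to $s^{r-1}(1-s)^{m-r}$. Part (iv) applies, so $\alpha=2^{r-1}$ for every $m\ge r$. For instance, the median of three random agents has ratio 2. So does the criterion of Example 1.

**Example 3.** For $b\in(0,1)$, let
$$F(S)=\sup_{0<s\le1}s^{b-1}\int_0^\infty\min(S(t),s)\,dt.$$
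On marriages, this is the symmetric norm $K^{-b}\max_{k\le K}k^{b-1}(d_1^\downarrow+\dots+d_k^\downarrow)$. We have $F(2S)\le2^bF(S)$, so $\alpha(F)\le2^b$ by Lemma 4.

Conversely, let $0<u<v<1/4$ and take two equally likely rungs. A type of mass $u$ goes from 0 to $u^{-b}$, and a type of mass $v$ goes from $v^{-b}$ to 0. Both rungs have value 1, whereas
$$F(\bar S)\le\sup_s\Big(s^{b-1}\min(s,u/2)\,u^{-b}+s^{b-1}\min(s,v/2)\,v^{-b}\Big).$$
Each term is at most $2^{-b}$. For $s\le\sqrt{uv}$ the second is at most $(u/v)^{b/2}$, and for $s\ge\sqrt{uv}$ the first is at most $(u/v)^{(1-b)/2}$. Letting $u\downarrow0$ gives $\alpha(F)=2^b$, with lean ladders.

Now let $b$ approach 1. By Theorem 1, under SSEH and P ≠ NP, no ratio below 2 is achievable for all monotone symmetric norms, even with $K=N$.

## 6 The Exactly Solvable Cases

ETH (Impagliazzo and Paturi, 2001) states that, for some $c>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{c\nu})$. Below, *piecewise linear* means affine on each of finitely many intervals covering $(0,1]$.

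**Theorem 4.** *If $f$ is concave and piecewise linear, or max–quantile, then $F_f$-SM is solvable in polynomial time. If $f$ is concave and not piecewise linear then, under ETH, $F_f$-SM has neither an exact polynomial algorithm nor a fully polynomial approximation scheme. For the classical Gini distortion it is strongly NP-hard. Both negative results hold for $K=N$ and $d(i)=i$.*

*Proof.* **Algorithms.** We use the threshold method of $k$-sum optimization (Punnen and Aneja, 1996). A concave piecewise linear distortion has the form $c_0\mathbf 1[s>0]+\sum_{j=1}^qc_j\min(s,s_j)$, with all $c_j\ge0$. Moreover,
$$\int_0^\infty\min(S_{\mathbf x}(t),s_j)\,dt=\min_{t_j}\Big(s_jt_j+\frac1K\sum_a\max\big(d(a,\mathbf x)-t_j,0\big)\Big),$$
where $t_j$ ranges over $\{0,d(1),\dots,d(n)\}$. Enumerate the $t_j$ and the largest disutility. Each choice leaves a minimum weight stable marriage problem, in which pairs exceeding the largest disutility get a prohibitive weight.

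For a max–quantile distortion, enumerate the maximum and the quantile, and minimize the number of agents above the quantile in the same way.

**Choice of intervals.** Let $f$ be concave and not piecewise linear. It fails to be locally affine at infinitely many points of $(0,1)$. For every $q$ we can therefore find rationals $\delta,\gamma\in(0,1)$ and nonoverlapping rational intervals $I_0,\dots,I_q\subseteq[0,1-\delta]$ such that:

- each interval has length $3\delta$, and the total length is at most $1/4$;
- in each interval, every chord slope of $f$ on the first third exceeds every chord slope on the last third by at least $\gamma$.

Indeed, it suffices to put one such point inside each middle third. For the Gini distortion, consecutive intervals with $\delta=1/(12(q+1))$ and $\gamma=2\delta$ work.

**Encoding a formula.** Take a 3-CNF formula with $\nu$ variables and $m$ clauses. Split the variables into $q$ blocks of size at most $\lceil\nu/q\rceil$. Encode the assignment of block $j$ by a label $z_j\in\{1,\dots,L\}$, where $L=2^{\lceil\nu/q\rceil}$.

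For each clause and each assignment $v$ of its variables that satisfies it, introduce a bit $x_v$. Let $e_v(z)$ be the number of variables on which $z$ disagrees with $v$, and put
$$\Phi(z,x)=\sum_vx_v\,(e_v(z)-1).$$
For fixed $z$, the minimum over $x$ is minus the number of satisfied clauses.

Each $e_v$ is an affine function of the bits $\mathbf 1[z_j\ge k]$, with integer coefficients of absolute value at most 3. Using $yx=y-y(1-x)$ and repeating terms, we can write
$$\Phi=-\sum_\theta y_\theta\xi_\theta+(\text{an affine function of the bits}).$$
Here each $y_\theta$ is some $\mathbf 1[z_j\ge k]$, and each $\xi_\theta$ is some $x_v$ or $1-x_v$. Let the integer $T=O((m+q)L)$ bound the number of products, the number of bits, and the sum of the absolute values of the affine coefficients. Put $\omega=\delta/T$.

**Ideal disutilities.** Number the agents $1,\dots,N$. Choose $N$ even and such that $\omega N$, and $N$ times each endpoint of the intervals, are integers.

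We will choose disjoint sets of consecutive agents, called *tiles*. Each tile has a total height, and each of its agents has a local height between 0 and that total. Agents outside the tiles have local height 0. The ideal disutility of an agent is its local height plus the total heights of all tiles lying entirely after it.

Each tile thus occupies its own range of values of $t$. Suppose that the tile starts after agent $A$. In its range, the number of agents with ideal disutility above $t$ is $A$ plus the number of its own agents above the corresponding local height.

*Products.* Number the products of block $j$ as $\theta=1,\dots,T_j$, by nondecreasing threshold $k$. Then $y_1\ge y_2\ge\cdots$. Let $a$ be the left end of $I_j$. After agent $aN$, place a tile of total height $h_1+\dots+h_{T_j}$ that consists of:

- $2\delta N$ agents of local height $\sum_\theta h_\theta y_\theta$;
- for each $\theta$, $\omega N$ agents of local height $h_1+\dots+h_{\theta-1}+h_\theta\xi_\theta$.

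Put $s=a+(T_j-\theta)\omega$. On the $\theta$-th layer of this tile, which has length $h_\theta$, the profile equals $s+\omega\xi_\theta+2\delta y_\theta$. We have
$$f(s+\omega\xi_\theta+2\delta y_\theta)=f(s)+\big(f(s+\omega)-f(s)\big)\xi_\theta+\big(f(s+2\delta)-f(s)\big)y_\theta-\kappa_\theta\,y_\theta\xi_\theta,$$
where
$$\kappa_\theta=\big(f(s+\omega)-f(s)\big)-\big(f(s+2\delta+\omega)-f(s+2\delta)\big)\ge\gamma\omega.$$
Set $h_\theta=1/\kappa_\theta$. Together these tiles contribute $\Phi$ plus an affine error. The coefficients of the bits in this error have absolute values summing to at most $T+2T/(\gamma\omega)$.

*Removing the error.* Give each bit $b$ a tile of $\omega N$ agents in the first third of $I_0$. The increase $\kappa$ of $f$ across this tile is at least $\gamma\omega$. To contribute $cb$ up to a constant, give the tile total height $|c|/\kappa$. Give all its agents local height $|c|\,b/\kappa$ if $c\ge0$, and $|c|(1-b)/\kappa$ otherwise. Choose the coefficients $c$ so as to cancel the error.

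The ideal disutilities now have value $\Phi+\text{constant}$. They are bounded by $H=4T/(\gamma\omega)^2$.

**The instance.** Regard each $x_v$ as the indicator that a new label in $\{1,\dots,L\}$ is at least 2. There are then $\Delta\le q+7m$ labels. Each ideal disutility is constant or a monotone function of one label. At most $N/4$ agents move, and the last $\delta N$ agents have ideal disutility 0.

Put $M=2(L+\Delta)$. Apply Lemma 2 with $E=\emptyset$, taking as targets the ideal disutilities multiplied by $M$ and rounded down. Its hypotheses hold for some $N$ that is polynomial in $T$, $1/\delta$, $1/\gamma$ and a common denominator of the endpoints.

The value of each stable marriage, divided by $M$, exceeds its ideal value by an amount in $[0,1/2]$. As $\Phi$ is an integer, any marriage within a factor $1+1/(3H+3)$ of the optimum minimizes $\Phi$. Such a marriage decides whether the formula is satisfiable.

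For fixed $q$, the reduction takes time $2^{O(\nu/q)}\mathrm{poly}(\nu,m)$, where the constant in the exponent does not depend on $q$. An exact polynomial algorithm or a fully polynomial scheme would therefore contradict ETH for large $q$. For the Gini distortion take $q=\nu$. The reduction is then polynomial, and all numbers in the instance are polynomially bounded. ∎

Theorems 1–4 combine into the following classification. Note that ETH implies P ≠ NP.

**Corollary 1.** *Assume SSEH and ETH. Let $f$ be a polynomial time computable distortion that maps rationals to rationals. Then $F_f$-SM has:*

1. *an exact polynomial algorithm if and only if $f$ is concave and piecewise linear, or max–quantile;*
2. *a polynomial time approximation scheme if and only if $f$ is concave or max–quantile;*
3. *a polynomial time constant ratio approximation if and only if $f(2s)\le Cf(s)$ for some $C$ and all $s>0$, or the positive values of $f$ are bounded away from zero.*

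*The three equivalences remain true under the restrictions $K=N$ and $d(i)=i$.*

For example, the mean and the median are both exactly solvable. In contrast, under these hypotheses, the mean that discards the worst 1% of the agents cannot be approximated within any constant.

## 7 Conclusion

We have shown that, under SSEH and P ≠ NP, the pooling ratio is the approximation threshold of every admissible criterion when $K$ is part of the input. A single algorithm, which sweeps through the level sets of a fractional set of rotations, attains it up to $\varepsilon$. With ETH in addition, we have classified the rank dependent criteria, and the classification singles out the generalized Gini indices.

Two questions remain open. First, when $K=N$ is imposed, we know the classification and the thresholds of Theorem 3(iv) and Example 3, but not the exact threshold of every criterion. The obstacle is that Lemma 2 needs a fixed agent for each moving one. Second, it would be interesting to know whether SSEH can be replaced by P ≠ NP. NP-hardness of the biclique gap problem stated in Section 3 would be enough.
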